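\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}

\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\R{\mathbb R}
\def\Mod{\mathscr M}
\def\Cont{\mathscr C}
\def\PW{\mathsf{PW}}
\def\e{\mathrm e}
\def\T{\mathrm T}
\def\d{\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Conditions for Unlimited Dynamic Range of Modulo Hysteresis Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Unlimited sampling folds a signal into the range of an analog-to-digital converter (ADC) so that its amplitude no longer matters.
If folds take time and the output must stay in range, however, folds can trigger each other forever.
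Existing guarantees exclude this by a curvature bound, which again limits the dynamic range.
We show that the shape of the folding transient decides whether such a limit exists.
For transients with convex, log-concave speed, the encoder returns to every decaying input if and only if the transient loses more than half of its speed within an explicit fraction of the fold.
The settling time is then logarithmic in the amplitude.
For the standard linear transient of duration $\alpha$, the known curvature constant is optimal, and the dynamic range at small bandwidth $\Omega$ is of order $(\Omega\alpha)^{-2}$ up to logarithmic factors.
\end{abstract}

\begin{IEEEkeywords}
Unlimited sampling, modulo hysteresis, folding transients, dynamic range, Shannon sampling theory.
\end{IEEEkeywords}

\section{Introduction}

Shannon's theorem~\cite{Shannon} recovers a bandlimited function from its samples, provided that the analog-to-digital converter (ADC) does not clip them.
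The Unlimited Sampling Framework~\cite{BKR} avoids clipping by folding the input into the range $[-\lambda,\lambda]$ of the ADC.
With instantaneous folds, signals of any amplitude are determined at any rate above Nyquist~\cite{BKR,RO}.
Reconstruction methods can be found in~\cite{BKP,AME} and a stability analysis in~\cite{RS}.

Physical folds take time.
Florescu, Krahmer and Bhandari~\cite{FKB} model this by a linear transient of duration $\alpha$ together with a hysteresis $h$, but their output may leave $[-\lambda,\lambda]$.
Beckmann and Jeschke~\cite{BJ25} keep it in range by letting the output itself trigger the folds.
Their identifiability and recovery results rest on the \emph{return property}, which says that the output eventually agrees with the input $g$ again.
They prove it under the condition
\begin{equation}\label{eq:curv}
\|g''\|_\infty \le 2h/\alpha^2 .
\end{equation}
In~\cite{BJ26} they extend this to all concave transients, under the same condition.
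There they also exhibit endless folding for the linear transient and, for $h<\lambda/2$, give conditions on the state of the encoder under which it continues~\cite[Fig.~5, Prop.~4]{BJ26}.

At bandwidth $\Omega$, condition~\eqref{eq:curv} covers all signals only up to amplitude $2h/(\Omega\alpha)^2$.
This leaves open whether such an encoder can be unlimited at all, and how large its dynamic range is otherwise.
We address both questions.
Section~\ref{sec:op} recalls the operator.
In Section~\ref{sec:return} we prove return without any bound on amplitude, slope or curvature, and characterize the unlimited encoders in a class containing the linear, quadratic and exponential transients.
For example, an exponential transient is unlimited exactly if it lasts for more than $\log(3-h/\lambda)$ time constants.
In Section~\ref{sec:linear} we show for the linear transient that the constant in~\eqref{eq:curv} is optimal and that, however small the bandwidth, the above amplitude bound is optimal up to logarithms.
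Section~\ref{sec:rec} draws the consequences for reconstruction.

\section{Modulo Hysteresis Operators}\label{sec:op}

Throughout, $0<h<\lambda$ and $\alpha>0$, and $\Delta=2\lambda-h$ is the height of a fold.
Inputs are real-valued and belong to
\begin{equation*}
\Cont^1_0=\{g\in \Cont^1(\R)\mid g(t),\,g'(t)\to0 \text{ as } |t|\to\infty\},
\end{equation*}
which contains the Paley-Wiener space $\PW_\Omega$ of square-integrable functions with spectrum in $[-\Omega,\Omega]$.
A \emph{transient} is a continuous function $j$ that is $0$ on $(-\infty,0]$, is $1$ on $[\alpha,\infty)$, and is concave on $[0,\infty)$ with $\gamma=j'(0)<\infty$.
Here $j'$ is the right derivative.
The \emph{linear} transient is $j(t)=t/\alpha$ on $[0,\alpha]$.

\begin{definition}[{\cite{BJ25,BJ26}}]
Let $\zeta_0=g$ and choose $\kappa_0$ with $|g|<\lambda$ on $(-\infty,\kappa_0]$.
Set
\begin{align*}
\kappa_{n}&=\inf\{t>\kappa_{n-1}\mid |\zeta_{n-1}(t)|\ge\lambda\},\\
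\zeta_{n}&=\zeta_{n-1}-\Delta\, s_n\, j(\cdot-\kappa_n),\qquad s_n=\sgn\zeta_{n-1}(\kappa_n),
\end{align*}
with $\zeta_n=\zeta_{n-1}$ if $\kappa_n=\infty$.
The output of the \emph{modulo hysteresis operator} is $y=\Mod_\lambda^{h,j}g=\lim_n\zeta_n$.
\end{definition}

By~\cite[Prop.~2, Thm.~3]{BJ26}, each bounded interval contains finitely many folds, $|y|\le\lambda$, and $y(\kappa_n)=s_n\lambda$.
We say that the encoder \emph{returns} for $g$ if $y(t)=g(t)$ for all large $t$, and that it is \emph{unlimited} if it returns for every $g\in\Cont_0^1$.
Infinitely many folds rule out return.

Several folds may start at the same time $t$, all with the same sign.
We call $t$ a \emph{firing} and their number its \emph{size}.
Between firings we have $|y|<\lambda$.
The $n$th fold is \emph{active} on $[\kappa_n,\kappa_n+\alpha)$ and \emph{expires} at $\kappa_n+\alpha$.

In all lemmas and proofs we rescale time and amplitude so that
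\begin{equation*}
\alpha=\Delta=1,\qquad 2\lambda=1+h,\qquad \tfrac12<\lambda<1,\qquad\gamma\ge1 .
\end{equation*}
Let $S(t)=\sum_{n\ge1,\,\kappa_n\le t}s_n$, and let $\nu$ be the probability measure on $(0,\alpha]$ with $\nu((t,\alpha])=j'(t)/\gamma$.
Summing over the folds gives
\begin{align}
y(t)&=g(t)-\int_0^1S(t-u)\,j'(u)\,\d u,\label{eq:y}\\
y'(t\pm)&=g'(t)-\gamma\Bigl(S(t\pm)-\int S((t-u)\pm)\,\d\nu(u)\Bigr).\label{eq:dy}
\end{align}
For the linear transient, $\nu$ is the point mass at $1$, so that $y'(t+)=g'(t)-N(t)$ with $N(t)=S(t)-S(t-1)$.
The next lemma bounds the level reached at a positive firing.
Negative firings are symmetric.

\begin{lemma}\label{lem:fire}
Let $S^+(t)=\max\{S(t),S(t-)\}$.
At a positive firing $t$,
\begin{equation}\label{eq:fire}
S(t)\le 1+\frac{g'(t)}{\gamma}+\int S^+(t-u)\,\d\nu(u).
\end{equation}
If $j$ is linear and no negative fold expires at $t$, then
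\begin{equation}\label{eq:firelin}
g'(t)\le N(t)\le g'(t)+1,
\end{equation}
and the first inequality is strict if $g'$ is nondecreasing just after~$t$.
\end{lemma}

\begin{proof}
If the firing has size one, then $S(t)=S(t-)+1$ and $y'(t-)\ge0$.
Otherwise, its last fold is triggered by values of at least $\lambda$ arbitrarily close to the right of $t$, so $y'(t+)+\gamma\ge0$.
In both cases~\eqref{eq:dy} yields~\eqref{eq:fire}, and hence the upper bound in~\eqref{eq:firelin}.
The remaining claims hold because $y<\lambda$ just after $t$.
\end{proof}

\section{Return for Arbitrary Amplitudes}\label{sec:return}

At a firing, the average of the recent levels against $j'$ is fixed by~\eqref{eq:y}, while their average against $\nu$ bounds the new level by~\eqref{eq:fire}.
The following function compares these two averages.

\begin{definition}[Speed Profile]
For $x\in[0,1]$, let
\begin{equation*}
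v(x)=\sup\Bigl\{\int\phi\,\d\nu \Bigm| 0\le\phi\le1,\ \int_0^\alpha\phi\, j'\,\d u\le1-x\Bigr\},
\end{equation*}
where $\phi$ ranges over Borel functions.
\end{definition}

The function $v$ is concave, nonincreasing and nonnegative, with $v(0)=1$.
Suppose that $j'$ is positive and log-concave on $[0,\alpha)$.
Then the density $-j''/(\gamma j')$ of $\nu$ with respect to $j'\,\d u$ is nondecreasing on $(0,\alpha)$.
By the Neyman-Pearson lemma, the indicator of $(t,\alpha]$ is optimal for $x=j(t)$, that is,
\begin{equation}\label{eq:speed}
v(j(t))=j'(t)/j'(0)\quad\text{for } 0\le t<\alpha .
\end{equation}
In this case $v(x)$ is the relative speed of a fold that has covered the fraction $x$ of its height.

\begin{theorem}\label{thm:return}
Let $x_M=\frac12+\frac{\lambda}{2M\Delta}$.
Assume that
\begin{equation}\label{eq:damp}
v(\tfrac12)<1\quad\text{and}\quad v(x_M)<1-\tfrac1{2M}\quad\text{for all } M\in\N .
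\end{equation}
Then the encoder is unlimited.
More precisely, there are $\delta\in(0,\lambda)$ and $C>0$, depending only on the encoder, such that if $g\in\Cont_0^1$ satisfies $|g|+\alpha|g'|\le\delta$ on $[\tau,\infty)$, then $y(t)=g(t)$ for
\begin{equation*}
t\ge\tau+C\alpha\log\Bigl(2+\frac{\|g\|_\infty+\alpha\|g'\|_\infty}{\lambda}\Bigr).
\end{equation*}
\end{theorem}

\begin{proof}
Let $t$ be a positive firing, and let $M\in\N$ satisfy $|S|\le M$ on $(t-1-\eta,t)$ for some $\eta>0$.
Put $\phi(u)=(M+S^+(t-u))/(2M)$.
Since $y(t)=\lambda$, formula~\eqref{eq:y} gives $\int\phi j'=1-X$ with
\begin{equation*}
X=\frac12+\frac{\lambda-g(t)}{2M}\in[0,1].
\end{equation*}
Hence $\int\phi\,\d\nu\le v(X)$, and~\eqref{eq:fire} implies
\begin{equation}\label{eq:level}
S(t)\le1+|g'(t)|+M\,(2v(X)-1).
\end{equation}
Set $q=2v(\frac12)-1\in[0,1)$.

\underline{Step 1: $S$ is bounded.}
Concavity and $0\le v\le1$ give $v(X)\le v(\frac12)+2\max\{\frac12-X,0\}$.
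Thus~\eqref{eq:level} yields $S(t)\le B+qM$ with $B=1+\|g'\|_\infty+2\|g\|_\infty$.
By symmetry and induction over the firings, $|S|\le M_0=\lceil B/(1-q)\rceil$ on $\R$.

\underline{Step 2: late firings lose height.}
Choose $0<\delta<1-\lambda$ such that
\begin{equation*}
1+\delta+M\bigl(2v(x_M-\tfrac{\delta}{2M})-1\bigr)<M\quad\text{for all }M\in\N .
\end{equation*}
The left side is at most $2+qM$, so this is automatic for $M>2/(1-q)$.
For the finitely many other $M$, it follows for small $\delta$ from~\eqref{eq:damp} and the continuity of $v$ on $(0,1)$.
As $S$ is integer-valued, for $t\ge\tau$ inequality~\eqref{eq:level} gives
\begin{equation*}
S(t)\le M'=\min\{M-1,\lfloor 2+qM\rfloor\}.
\end{equation*}

\underline{Step 3: iteration.}
Suppose that $|S|\le M$ on $[a,\infty)$, where $a\ge\tau$.
There is $s\in[a+1,a+2]$ with $S(s)\le0$, since otherwise $y(a+2)\le\delta-1<-\lambda$.
By Step~2, every positive firing after $s$ ends at a level of at most $M'$.
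Together with the symmetric argument, this shows $|S|\le M'$ on $[a+2,\infty)$.
After $O(\log(2+M_0))$ such rounds $S$ vanishes, and one time unit later $y=g$.
\end{proof}

For a natural class of transients, the single inequality with $M=1$ in~\eqref{eq:damp} is both necessary and sufficient.

\begin{theorem}\label{thm:class}
Let $j'$ be positive, convex and log-concave on $[0,\alpha)$, and define $d\in(0,\alpha)$ by
\begin{equation*}
j(d)=\frac{3\lambda-h}{4\lambda-2h}.
\end{equation*}
Then the encoder is unlimited if and only if
\begin{equation}\label{eq:half}
j'(d)<\tfrac12\,j'(0).
\end{equation}
In this case~\eqref{eq:damp} holds.
\end{theorem}

\begin{proof}
Note that $j(d)=x_1=\frac{1+\lambda}2\in(\frac34,1)$, and put $v_1=v(x_1)=j'(d)/\gamma$.

\underline{Case 1: $v_1<\frac12$.}
By~\eqref{eq:speed}, $(v^2)'(j(t))=2j''(t)/\gamma^2$ almost everywhere, so $v^2$ is convex.
Therefore $v(x)^2\le1-\frac34x$ on $[0,x_1]$.
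This gives $v(\frac12)^2\le\frac58<(\frac56)^2$, which settles all $M\ge3$.
Since $x_2>\frac58$, it also gives $v(x_2)^2\le\frac{17}{32}<(\frac34)^2$.
Thus~\eqref{eq:damp} holds and Theorem~\ref{thm:return} applies.

\underline{Case 2: $\frac12\le v_1<1$.}
We first show that $2d>1$.
Suppose not.
By convexity, $j'$ lies below the line through $(0,\gamma)$ and $(d,\gamma v_1)$ on $[0,d]$, and above it on $[d,2d)$.
Hence
\begin{equation*}
\frac{j(2d)-j(d)}{j(d)}\ge\frac{3v_1-1}{1+v_1}\ge\frac13 ,
\end{equation*}
which gives the contradiction $j(2d)>1$.

We now prescribe the sum of all folds as
\begin{equation*}
R(t)=j(t+2)+2\sum\nolimits_{n\ge0}(-1)^{n+1}j(t-nd).
\end{equation*}
For $n\ge1$ and $0\le s\le d$, the inequality $2d>1$ gives
\begin{equation*}
-R(nd+s)=(-1)^{n+1}\bigl(2j(d+s)-2j(s)-1\bigr).
\end{equation*}
The bracket decreases from $\lambda$ to $-\lambda$.
Its initial slope is $-2\gamma(1-v_1)\in[-\gamma,0)$ and its final slope is $-2\gamma v_1<0$.

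Choose $g\in\Cont^1(\R)$ with compact support in $(-\infty,d)$ such that $z=g-R$ satisfies
\begin{equation*}
z(-2)=\lambda,\quad z(0)=-\lambda,\quad -z'(-2+)=z'(0+)=\tfrac\gamma2,
\end{equation*}
and $|z|<\lambda$ elsewhere on $(-\infty,d)$.
This is possible because the corners of $R$ force the left slopes $\frac\gamma2$ at $-2$ and $-\frac{3\gamma}2$ at $0$, which have the required signs.
If $v_1=\frac12$, add $\sum_{n\ge1}(-1)^{n+1}2^{-n}\varphi(\cdot-nd)$ to $g$, where $\varphi$ has small support, small $\Cont^1$ norm and $\varphi(0)=0<\varphi'(0)$.

Now $z$ reaches $\pm\lambda$ exactly at the prescribed folding points, and it leaves with a speed strictly between $0$ and $\gamma$.
With fewer folds it would cross the threshold there.
By induction, the encoder performs exactly the prescribed folds, and there are infinitely many.

\underline{Case 3: $v_1=1$.}
Convexity forces $j$ to be linear.
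This case is covered by Theorem~\ref{thm:sharp} below.
\end{proof}

For the exponential transient
\begin{equation*}
j(t)=\frac{1-\e^{-\beta t/\alpha}}{1-\e^{-\beta}},\qquad 0\le t\le\alpha,
\end{equation*}
we have $v(x)=1-(1-\e^{-\beta})x$.
So this encoder is unlimited if and only if
\begin{equation*}
\beta>\log(3-h/\lambda).
\end{equation*}
For $\lambda=0.1$ and $h=0.05$, as in the experiments of~\cite{BJ25}, one time constant suffices.
For $j(t)=1-(1-t/\alpha)^k$ with $k\ge2$ we have $v(x)=(1-x)^{1-1/k}$.
These encoders are unlimited for every $0<h<\lambda$ and every duration $\alpha$.

\section{Dynamic Range of Linear Transients}\label{sec:linear}

In this section $j$ is linear, which is the model of~\cite{BJ25}.
We first show that the constant in~\eqref{eq:curv} cannot be improved, even for inputs that never leave the range of the ADC.
The proof drives the encoder into a pattern of overlapping opposite folds, of the kind studied in~\cite[Prop.~4]{BJ26}.

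\begin{theorem}\label{thm:sharp}
For every $K>2h/\alpha^2$ there is a compactly supported $g\in\Cont^{1,1}(\R)$ with $\|g\|_\infty=\lambda$ and $\|g''\|_\infty\le K$ that causes $(2+o(1))(t/\alpha)^2$ folds up to time $t\to\infty$.
\end{theorem}

\begin{proof}
Define $\tau\in(0,1)$ by $\tau+K\tau^2/2=1+h$, so that $\tau\to1$ as $K\downarrow2h$.
After decreasing $K$, we may assume that $\tau>\frac12$, $K<\min\{8h,2\lambda\}$ and $K\tau\ne1$.
Since $K\tau^2>2h$, the number $b=\lambda-K\tau^2$ lies in $(-\lambda,1-\lambda)$.

Let $g$ rise slowly from $0$ and first reach $\lambda$ at time $0$, with $g'(0)=0$.
Let $g''=-K$ on $(0,\tau)$, $g''=K$ on $(\tau,2\tau)$ and $g=b$ on $[2\tau,3]$.
Afterwards, let $g$ move monotonically to $0$ with $|g'|\le h$ and $|g''|\le K$.
Then $g$ is monotone on $[t,t+1]$ for each $t\ge0$.

Denote the firings by $t_1<t_2<\dots$ and put $S_n=S(t_n)$.
By~\eqref{eq:firelin} we have $t_1=0$, $S_1=1$, $t_2=\tau$ and $S_2=-\lceil K\tau\rceil$.
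Checking the extreme values $b$ and $0$ shows that
\begin{equation}\label{eq:out}
g-S_1<-\lambda\quad\text{and}\quad g-S_2>\lambda\quad\text{on }[2\tau,\infty).
\end{equation}
If $n\ge2$ and $S_n\notin(S_2,S_1)$, it follows that $t_{n+1}<t_n+1$, since otherwise $y(t_n+1)=g(t_n+1)-S_n$ would be out of range.

On $(t_2,t_3)$ we have $0<y'(t)\le2+K(t-\tau)$.
Within half a time unit, $y$ therefore rises by at most $1+K/8<2\lambda$.
So $t_3$ is a positive firing with $t_3>\tau+\frac12>1$, and $|g'|<1$ on $[t_3,\infty)$.

We claim that, for $n\ge3$, the firing $t_n$ has sign $(-1)^{n-1}$ and
\begin{gather*}
t_{n-2}+1<t_n<t_{n-1}+1,\\
(-1)^{n-1}(S_n-S_{n-2})\in\{0,1\}.
\end{gather*}
The last assertion follows from the others and~\eqref{eq:firelin}, because $N(t_n)=S_n-S_{n-2}$.
Thus the claim holds for $n=3$.
Assume it up to $n$, with $n$ odd; the even case is symmetric.
If $N(t_n)=0$, then $g$ is nonincreasing on $[t_n,t_n+1]$, since $y<\lambda$ just after $t_n$.
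If $N(t_n)=1$, then $t_n\ge2\tau$, and so $|g'|\le h$ from $t_n$ on.
Indeed, $g'(t_3)\ge0$ in the case $n=3$, and $t_n>t_2+1$ for $n\ge4$.

Either way, $-2\lambda\le y'\le0$ until time $t_{n-1}+1<t_n+1$, so there is no firing in $(t_n,t_{n-1}+1]$.
Afterwards $y'=g'-(S_n-S_{n-1})<0$, and by~\eqref{eq:out} a negative firing occurs before $t_n+1$.
This proves the claim.

Once $g$ vanishes, Lemma~\ref{lem:fire} gives $|S_n|=|S_{n-2}|+1$.
Hence the $n$th firing has size $n+O(1)$, and $t_{n+1}-t_{n-1}=1+O(1/n)$.
Thus $t_n\sim n/2$, and the number of folds up to $t_n$ is asymptotic to $n^2/2$.
\end{proof}

This input varies on the time scale $\alpha$, whereas a practical encoder is much faster than its input.
To treat such signals we need a criterion for endless folding that does not track individual folds.
It is inspired by the multiplier method of absolute stability theory~\cite{ZF}, used here to prove instability.

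\begin{lemma}\label{lem:energy}
Let $g\in\Cont^1_0$ be of the form $g(t)=\int_{t-1}^tp$, where $p\in\Cont^1(\R)$ and $p(t)\to0$ as $t\to\infty$.
Let $P=S-p$, let $a(t)$ be the number of active folds, and set
\begin{equation*}
V(t)=\int_{t-1}^tP^2+y(t)\bigl(P(t)+P(t-1)\bigr)-\lambda\,a(t).
\end{equation*}
If $E=V(t^*)-2\lambda\int_{t^*-1}^\infty|p'|$ is positive for some $t^*$, then $a(t)\ge\sqrt E-2$ for all large $t$.
\end{lemma}

\begin{proof}
By~\eqref{eq:y}, $y(t)=-\int_{t-1}^tP$.
Away from firings and expiries we thus have $y'(t)=P(t-1)-P(t)$.
The quadratic terms in $V'$ cancel, leaving
\begin{equation*}
V'(t)=-y(t)\bigl(p'(t)+p'(t-1)\bigr).
\end{equation*}
The start of a fold with sign $s$ changes $V$ by $sy-\lambda=0$.
Its expiry changes $V$ by $sy+\lambda\ge0$.
Hence $V(t)\ge E$ for all $t\ge t^*$.

For large $t$, the oscillation of $P$ on $[t-1,t]$ is at most $a(t)+1-\lambda$, and its mean is $-y(t)$.
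So $|P|\le a(t)+1$ there, and $E\le V(t)\le(a(t)+2)^2$.
\end{proof}

As a first consequence, endless folding is the typical response to a large pulse.
We write $\hat f(\omega)=\int f(t)\e^{-\mathrm i\omega t}\,\d t$.

\begin{corollary}\label{cor:generic}
Let $f$ be a Schwartz function with $\hat f(2\pi k/\alpha)\ne0$ for some $k\in\Z\setminus\{0\}$.
Then $Af$ causes infinitely many folds for all sufficiently large $A$.
\end{corollary}

\begin{proof}
Put $p_0=-\sum_{k\ge1}f'(\cdot+k)$, so that $f(t)=\int_{t-1}^tp_0$.
Both $p_0$ and $p_0'$ are bounded and decay rapidly at $+\infty$.
At $-\infty$, $p_0$ approaches the periodic function with Fourier coefficients $-2\pi\mathrm ik\hat f(2\pi k)$, which is not zero.
For large $A$ there is no fold up to $t^*=-\sqrt A$.
Lemma~\ref{lem:energy} with $p=Ap_0$ then applies with $E\ge cA^2-O(A^{3/2})$ for some $c>0$.
\end{proof}

Corollary~\ref{cor:generic} says nothing about bandwidths $\Omega\le2\pi/\alpha$.
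For these, the encoder itself has to produce a large value of $V$.
We show that a slow parabola makes its folds synchronize, much like pulse-coupled oscillators~\cite{MS}, provided that an arithmetic condition holds.
Call a firing $t$ \emph{fresh} if there is no firing in $(t-1,t)$.

\begin{lemma}\label{lem:sync}
Let $r\ge2$ and $1\le m\le2^r$ be integers, and suppose that $\epsilon=\frac1{100r}<h$.
Let $g\in\Cont_0^1\cap\Cont^2(\R)$ and $c_0<\dots<c_m$ satisfy
\begin{gather*}
|g''|\le2\epsilon\ \text{ on }(-\infty,c_m],\qquad g''\ge\tfrac\epsilon2\ \text{ on }[c_0,c_m],\\
g'(c_k)=k,\qquad\dist(g(c_k)-\lambda,\Z)\le\tfrac14\quad\text{for all }k .
\end{gather*}
Then $[c_{m-1},c_m)$ contains a fresh positive firing of size $m$.
\end{lemma}

\begin{proof}
\underline{Step 1: active folds.}
As in~\cite[Lemma~1]{BJ25}, firings of opposite sign up to time $c_m$ are more than one unit apart.
Indeed, the first violation would consist of consecutive firings $t<t'\le t+1$, say with $t$ positive.
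All folds in $[t-1,t]$ would be positive, so $N\le g'(t)+1$ on $[t,t')$.
This gives $y(t')\ge\lambda-1-\epsilon>-\lambda$, a contradiction.

A negative firing $t\in(c_0,c_m)$ would now satisfy $g'(t)-1\le N(t)\le-1$, which is impossible.
So every firing $t\in(c_0,c_m)$ is positive, and Lemma~\ref{lem:fire} gives
\begin{equation}\label{eq:count}
a(t)=N(t)=\lfloor g'(t)\rfloor+1 .
\end{equation}
On an interval without firings, $y-g$ is constant after the first time unit.
Hence every interval of length $3$ in $[c_1,c_m]$ contains a firing.
So does $(c_0,c_1)$, because $g'\ge\frac12$ on its last $25r$ time units.
By~\eqref{eq:count}, a firing in $(c_0,c_1)$ is fresh.

We show by induction that each $[c_k,c_{k+1})$ with $k<m$ contains a fresh positive firing.
Its size is then $k+1$ by~\eqref{eq:count}.
Suppose that this first fails for some $k\ge1$.

\underline{Step 2: alternating sizes.}
Let $t_0$ be the last fresh firing before $c_k$; it has size $k$.
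Let $t_1<t_2<\dots$ be the firings in $(t_0,c_{k+1})$.
None of them is fresh, so $d_i=t_{i+1}-t_i<1$.
Since $c_{k+1}-c_k\ge50r$, there are at least $2r+3$ of them.

At $t_1$ at least $k+1$ folds are active.
By~\eqref{eq:count}, $t_1\ge c_k$ and $t_1$ has size one.
Assume that the $k+1$ folds active at $t_i$ are exactly those started at $t_{i-1}$ and $t_i$.
At $t_{i+1}$ those from $t_i$ are still active, and the total is again $k+1$.
So those from $t_{i-1}$ have expired, and equally many are started.
The sizes therefore alternate as $k,1,k,1,\dots$

\underline{Step 3: the first gap.}
For $1\le i\le2r+2$, let $\phi_i$ be the mean of $g'-k$ on $[t_i,t_{i+1}]$.
Then $0\le\phi_i\le2\epsilon(i+1)\le\frac12$.
The equation $y(t_{i+1})=y(t_i)$ reads
\begin{align*}
(k-1+\phi_i)\,d_i&=k\,(1-d_{i-1})&&\text{for odd }i,\\
\phi_i\,d_i&=1-d_{i-1}&&\text{for even }i .
\end{align*}
With $X_i=kd_i$ we obtain, for even $0\le i\le2r$,
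\begin{equation*}
X_i=1-\phi_{i+1}+\frac{k-1+\phi_{i+1}}{k}\,\phi_{i+2}\,X_{i+2}.
\end{equation*}
In particular $X_i\le1+\frac12X_{i+2}$.
Since $X_{2r+2}\le k\le2^r$, it follows that $X_2\le3$.
Consequently,
\begin{equation*}
0.98\le1-4\epsilon\le X_0\le1+18\epsilon\le1.09 .
\end{equation*}

\underline{Step 4: contradiction.}
On $[t_0,t_1]$, the function $g(t)-kt$ differs from $y$ by a constant.
It thus has equal values at the endpoints, and its minimum is at $c_k$.
As $\frac\epsilon2\le g''\le2\epsilon$, we get $\frac13d_0\le c_k-t_0\le\frac23d_0$.
Moreover, $0.99k\le g'\le k$ on $[t_0,c_k]$.
Hence
\begin{equation*}
\tfrac14<0.33\,X_0\le g(c_k)-g(t_0)\le\tfrac23X_0<\tfrac34 .
\end{equation*}
But $t_0$ is fresh, so $g(t_0)-\lambda=S(t_0-)\in\Z$.
This contradicts the assumption on $g(c_k)$.
\end{proof}

We define the \emph{dynamic range} $D(\Omega)$ as the supremum of all $A$ such that the encoder returns for every $g\in\PW_\Omega$ with $\|g\|_\infty\le A$.
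Under the assumptions of Theorem~\ref{thm:return} it is infinite.
For the linear transient we bound it by synchronizing the folds and then bringing the input to rest.

\begin{theorem}\label{thm:range}
There is $C>0$, depending only on $h/\lambda$, such that for $0<\Omega\alpha\le1$,
\begin{equation*}
\frac{2h}{(\Omega\alpha)^2}\le D(\Omega)\le\frac{C\lambda}{(\Omega\alpha)^2}\,\log^3\frac2{\Omega\alpha}.
\end{equation*}
Moreover, some $g\in\PW_\Omega$ with $\|g\|_\infty$ at most the right side and $\|g''\|_\infty\le13\lambda/\alpha^2$ keeps at least $1/(\Omega\alpha)$ folds active at all sufficiently large times.
\end{theorem}

\begin{proof}
By~\cite[Lemma~2]{BJ25}, the encoder returns for every $g\in\PW_\Omega$ satisfying~\eqref{eq:curv}.
Bernstein's inequality $\|g''\|_\infty\le\Omega^2\|g\|_\infty$ then gives the lower bound.
For the upper bound, set
\begin{equation*}
r=\Bigl\lceil C_1\log\frac2\Omega\Bigr\rceil,\quad\epsilon=\frac1{100r},\quad\ell=\frac1{\epsilon\Omega},\quad m=\lceil C_0\ell\rceil .
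\end{equation*}
Here $C_0$ is a large absolute constant, and $C_1$ is large in terms of $C_0$ and $h$.
All $O$-constants below are absolute.

\underline{Step 1: the kernel.}
Let $\psi(t)$ be the probability density proportional to $(\sin x/x)^{2r}$ with $x=\Omega t/(2r)$.
Let $\chi$ be its convolution with the indicator of $[-\frac12,\frac12]$, and let $\sigma^2$ be the variance of $\chi$.
Both densities are even and belong to $\PW_\Omega$.
Since $(\sin x/x)^2\ge\frac12$ for $|x|\le1$, while $|t|\ge\ell-1$ implies $|x|\ge4$,
\begin{equation}\label{eq:tail}
\int_{|t|\ge\ell}t^2\,(\psi+\chi)\,\d t=O(\eta),\qquad\eta=\ell^2\,8^{-r}.
\end{equation}
We take $C_1$ so large that $\epsilon<h$ and $m\le2^r$, and that $m\eta/\epsilon=O(C_0r^4\Omega^{-3}8^{-r})$ is below any required absolute constant.

\underline{Step 2: the signal.}
For $u\in[\frac m\epsilon+2\ell,\frac m\epsilon+2\ell+1]$, put
\begin{equation*}
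A=\frac{\epsilon u^2}2+\frac{(\epsilon u)^2}{26\lambda},\qquad w=\sqrt{A/\epsilon}\ge2\ell .
\end{equation*}
As $\d A/\d u\ge1$, we can fix $u$ such that $\epsilon\sigma^2/2-A-\lambda\in\Z$.
Let $f\in\Cont^{1,1}(\R)$ vanish on $(-\infty,-2w]$ and satisfy
\begin{equation*}
f''=\begin{cases}-\epsilon&\text{on }(-2w,-w),\\ \epsilon&\text{on }(-w,u),\\ -13\lambda&\text{on }(u,u+\frac{\epsilon u}{13\lambda}),\end{cases}
\end{equation*}
with $f''=0$ elsewhere.
Then $f$ has compact support, $-A\le f\le0$, and $f(t)=\epsilon t^2/2-A$ on $[-w,u]$.
The function $g=f*\chi$ lies in $\PW_\Omega$ and satisfies
\begin{equation*}
\|g''\|_\infty\le13\lambda,\qquad\|g\|_\infty\le A=O(m^2/\epsilon)=O(C_0^2r^3\Omega^{-2}).
\end{equation*}
Furthermore, $g(t)=\int_{t-1}^tp$ with $p=(f*\psi)(\cdot+\frac12)$.

\underline{Step 3: synchronization.}
By~\eqref{eq:tail}, $|g''|\le\epsilon+O(\eta)$ on $(-\infty,u-\ell]$.
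The difference between $f$ and $\epsilon t^2/2-A$ vanishes on $[-2\ell,u]$ and has second derivative $O(1)$.
So, again by~\eqref{eq:tail},
\begin{equation*}
g(t)=\epsilon t^2/2+\epsilon\sigma^2/2-A+O(\eta)\quad\text{in }\Cont^2([-\ell,u-\ell]).
\end{equation*}
For $0\le k\le m$ we thus have $g'(c_k)=k$ at points $c_k=k/\epsilon+O(\eta/\epsilon)$.
Because $\frac\epsilon2(k/\epsilon)^2=50rk^2$ is an integer,
\begin{equation*}
\dist(g(c_k)-\lambda,\Z)=O(m\eta/\epsilon)
\end{equation*}
holds for all these $k$ at once.
Lemma~\ref{lem:sync} yields a fresh firing $t^*\in[c_{m-1},c_m)$ of size $m$.

\underline{Step 4: endless folding.}
On $[t^*-1,t^*)$, the function $S$ is constant and $m-2\le p'\le m+1$.
So the variance of $P$ there is at least $(m-2)^2/12$.
As the mean of $P$ is $-\lambda$, the other terms of $V(t^*)$ are $O(m)$.
Hence $V(t^*)\ge m^2/12-O(m)$.

Next, $u-t^*=O(\ell)$, $\epsilon u=m+O(\ell)$ and $\|f'\|_{1}=2A$.
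Therefore
\begin{equation*}
\int_{t^*-1}^\infty|p'|\le\int_{t^*-1-\ell}^\infty|f'|+O(A\eta)\le\frac{m^2}{26\lambda}+O(m\ell).
\end{equation*}
For large $C_0$, Lemma~\ref{lem:energy} applies with
\begin{equation*}
E\ge\frac{m^2}{12}-\frac{m^2}{13}-O(m\ell)\ge\frac{m^2}{225}.
\end{equation*}
It gives $a(t)\ge m/15-2\ge1/\Omega$ for all large $t$.
\end{proof}

\section{Reconstruction}\label{sec:rec}

Let $0<\T<\pi/\Omega$.
For any transient, the samples taken before the first fold already determine $g\in\PW_\Omega$ by extrapolation~\cite{RO}.
Return gives more, since it makes the residual $z[k]=g(k\T)-y(k\T)$ finitely supported.
This is the property that out-of-band methods such as~\cite{AME,BJ25} exploit.

For the inputs of Theorems~\ref{thm:sharp} and~\ref{thm:range}, the set $\{|g-y|>\lambda/2\}$ is open and unbounded.
By Baire's theorem, $z$ then has infinite support for a dense set of $\T$.
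In contrast, Theorem~\ref{thm:return} and the classical recovery of missing samples~\cite{Ferreira} give exact reconstruction at every amplitude.

\begin{corollary}\label{cor:rec}
Assume~\eqref{eq:damp}, and let $\delta$ and $C$ be as in Theorem~\ref{thm:return}.
Let $g\in\PW_\Omega$ satisfy $\|g\|_\infty\le A$ and $|g(t)|+\alpha|g'(t)|\le\delta$ for $|t|\ge\tau$.
Let $J$ be the set of all $k\in\Z$ with
\begin{equation*}
-\tau\le k\T\le\tau+C\alpha\log\bigl(2+(1+\Omega\alpha)A/\lambda\bigr).
\end{equation*}
Then $z$ vanishes outside $J$ and is the unique solution of
\begin{equation*}
\sum_{l\in J}H_{k-l}\,z[l]=-\sum_{l\in\Z}H_{k-l}\,y(l\T),\qquad k\in J,
\end{equation*}
where $H_0=1-\frac{\Omega\T}\pi$ and $H_k=-\frac{\sin(k\Omega\T)}{\pi k}$ for $k\ne0$.
\end{corollary}

\begin{proof}
There is no fold before $-\tau$, so the support of $z$ is given by Theorem~\ref{thm:return} and Bernstein's inequality.
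Convolution with $H$ is the orthogonal projection of $\ell^2(\Z)$ onto the frequencies $\Omega\T<|\omega|\le\pi$.
It annihilates the samples of $g$, which gives the equations.
Their matrix is positive definite, because a nonzero trigonometric polynomial cannot vanish on an interval.
\end{proof}

Every $g\in\PW_\Omega$ meets these assumptions for some $A$ and $\tau$.
No relation between $\alpha$ and $\T$ is needed, and folds may overlap arbitrarily.
The corollary concerns exact data, and the system can be ill-conditioned when $J$ is large.

Some questions remain open.
We do not know whether the logarithms in Theorem~\ref{thm:range} are needed, nor where the critical curvature for small bandwidth lies between $2h/\alpha^2$ and $13\lambda/\alpha^2$.
Outside the class of Theorem~\ref{thm:class}, we have only shown that~\eqref{eq:damp} is sufficient.
Finally, the operator allows simultaneous folds, and our results do not cover the variant with a reset time introduced in~\cite{BJ26}.

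\begin{thebibliography}{99}

\bibitem{Shannon}
C.~E. Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE}, vol.~37, 1949.

\bibitem{BKR}
A.~Bhandari, F.~Krahmer, and R.~Raskar, ``On unlimited sampling and reconstruction,'' \emph{IEEE Trans. Signal Process.}, vol.~69, 2021.

\bibitem{RO}
E.~Romanov and O.~Ordentlich, ``Above the Nyquist rate, modulo folding does not hurt,'' \emph{IEEE Signal Process. Lett.}, vol.~26, 2019.

\bibitem{BKP}
A.~Bhandari, F.~Krahmer, and T.~Poskitt, ``Unlimited sampling from theory to practice: Fourier-Prony recovery and prototype ADC,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.

\bibitem{AME}
E.~Azar, S.~Mulleti, and Y.~C. Eldar, ``Residual recovery algorithm for modulo sampling,'' in \emph{Proc. IEEE ICASSP}, 2022.

\bibitem{RS}
J.~L. Romero and I.~Shafkulovska, ``Stability in unlimited sampling,'' arXiv:2603.24425, 2026.

\bibitem{FKB}
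D.~Florescu, F.~Krahmer, and A.~Bhandari, ``The surprising benefits of hysteresis in unlimited sampling: Theory, algorithms and experiments,'' \emph{IEEE Trans. Signal Process.}, vol.~70, 2022.

\bibitem{BJ25}
M.~Beckmann and J.~Jeschke, ``Orthogonal matching pursuit based reconstruction for modulo hysteresis operators,'' arXiv:2504.05895, 2025.

\bibitem{BJ26}
M.~Beckmann and J.~Jeschke, ``Generalized modulo hysteresis encoding,'' arXiv:2608.01270, 2026.

\bibitem{ZF}
G.~Zames and P.~L. Falb, ``Stability conditions for systems with monotone and slope-restricted nonlinearities,'' \emph{SIAM J. Control}, vol.~6, 1968.

\bibitem{MS}
R.~E. Mirollo and S.~H. Strogatz, ``Synchronization of pulse-coupled biological oscillators,'' \emph{SIAM J. Appl. Math.}, vol.~50, 1990.

\bibitem{Ferreira}
P.~J. S.~G. Ferreira, ``Incomplete sampling series and the recovery of missing samples from oversampled band-limited signals,'' \emph{IEEE Trans. Signal Process.}, vol.~40, 1992.

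\end{thebibliography}

\end{document}
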